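\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\1{\mathbf 1}
\newcommand{\Ic}{\mathcal I}

\begin{document}

\title{A short proof of strong ergodicity for finite\\
buffers in a mean-field cellular network model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a downlink network in which each link receives new data with
probability $p\in(0,1)$ per slot and keeps failed transmissions in a
finite buffer. For a mean-field model with Poisson interferers and
Rayleigh fading, Kaj and Morozova showed that the buffer content is a
strongly ergodic nonhomogeneous Markov chain with a modified geometric
limit. Their proof appeals to a general theorem of Isaacson and Madsen.
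We give a short direct proof under the same assumptions. The one-slot
recursion for tail probabilities forces the limiting errors to be
nondecreasing in the buffer level, and these errors are zero at both
ends. No ergodic theorem, contraction estimate or coupling is used. For
an infinite buffer the argument gives convergence from each fixed initial
distribution, provided the balance equation for the busy-link probability
has a solution below one.
\end{abstract}

\section{Introduction}

The paper \cite{KM} by Kaj and Morozova develops a mean-field description
of retransmissions in a slotted Poisson-Voronoi cellular network. Its
formulas for throughput, loss and delay rest on one convergence result,
\cite[Theorem 1]{KM}: for every arrival probability $0<p<1$ and every
finite buffer size $K\ge1$, the buffer chain is strongly ergodic, with a
limit determined by the smallest solution of a scalar fixed point
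equation. Our aim is to prove this theorem in full without using any
convergence theory for Markov chains.

Stochastic geometry for wireless networks is presented in \cite{BB}, and
the downlink coverage calculation behind the model is that of \cite{ABG}.
Early work on ergodicity of finite nonhomogeneous chains includes
\cite{Mott}, and the theory based on coefficients of ergodicity is
covered in \cite{IM,Seneta}. The proof in \cite{KM} shows that the
transition matrices converge to an ergodic matrix and then quotes
\cite[Theorem V.4.5]{IM}. For birth-death processes it is also classical
to work with tail sums. They underlie the monotone matrices of Keilson
and Kester \cite{KK} and the duality of Siegmund \cite{Sieg}. The work
closest to ours is the method of Zeifman for nonhomogeneous processes in
continuous time, see \cite{GZ} and \cite[Section 2.1]{Z3}. It passes to
tail sums of a difference of distributions, obtains a tridiagonal system
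with nonnegative off-diagonal entries, and then chooses weights for which
the system contracts. We borrow the change of variables. In place of the
weights we take upper limits in the recursion and compare with the
boundary values, a device known from the work of Barles and Souganidis on
monotone approximation schemes \cite{BS}.

\subsection{Tail probabilities of the buffer}

Let $e_k$ be the upper limit over time of the absolute difference between
the probability of at least $k$ buffered signals and its proposed limit.
Trivially $e_0=e_{K+1}=0$. Since the buffer moves by at most one unit per
slot, the error at level $k$ is, up to a vanishing term, an average of
the errors at levels $k-1,k,k+1$ one slot earlier. As a result
$e_{k-1}\le e_k$ implies $e_k\le e_{k+1}$, and hence
\[
  0=e_0\le e_1\le\dots\le e_{K+1}=0 .
\]
The contribution of this note is the observation that this suffices.

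For comparison, the shortest standard replacement for the citation of
\cite{IM} that we know of is Doeblin's argument. One bounds a column of
the $K$th power of the limit matrix from below, deduces that this power
contracts total variation, approximates products of $K$ consecutive
transition matrices by it, and passes to the limit. Here the first three
steps are replaced by a single identity for one slot. Irreducibility and
aperiodicity are never invoked, and no contracting norm has to be found.
In exchange, the argument is tied to the birth-death structure and, like
the theorem it proves, gives no rate of convergence.

To keep the proof self-contained we rederive the three preparatory facts
that it needs. Lemmas \ref{lem:U}--\ref{lem:q} correspond to Lemmas 1, 3
and 4 of \cite{KM}, and the monotone iteration in the last of them is
taken from that paper. The final section treats $K=\infty$. There strong
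ergodicity fails, but the same inequalities give convergence from each
fixed initial distribution whenever the balance equation has a solution
below one.

\section{Network model}

\subsection{Links and interference}

We recall the model of \cite{KM}. The parameters are the dimension
$d\ge1$, the intensities $\lambda_0,\lambda_1>0$ of users and base
stations, a fading parameter $\mu>0$, a noise level $\sigma^2\ge0$ and a
threshold $T>0$. A receiver at the origin is served from a random point
$X\in\R^d$ with density $\lambda_1\exp(-\lambda_1v_d|x|^d)$, where $v_d$
is the volume of the unit ball. Given $X=x$, the interferers form a
Poisson process $\Phi_x$ with intensity $\lambda_0\1_{\{|y|>|x|\}}\,dy$.
When the busy-link probability is $q$, the signal to interference and
noise ratio is
\[
  \mathrm{SINR}=\frac{QS\,a(X)}{\sigma^2+\Ic},\qquad
  \Ic=\sum_{y\in\Phi_X}Q_yS_y\,a(y).
\]
Here $Q,Q_y$ are Bernoulli with mean $q$ and $S,S_y$ are exponential with
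mean $1/\mu$, all independent of each other and of the locations. The
attenuation function $a$ is radial, nonincreasing in $|x|$, positive and
finite away from the origin, and satisfies
\begin{equation}\label{eq:gamma}
  \gamma(x):=\int_{|y|>|x|}\frac{\lambda_0Ta(y)}{a(x)+Ta(y)}\,dy<\infty,
  \quad x\ne0 .
\end{equation}
Finiteness does not depend on $T$, so this is the integrability condition
of \cite{KM}. It holds for the path loss functions used there,
$a(x)=(1+\kappa)/(|x/\ell_0|^\alpha+\kappa)$ with $\kappa\ge0$,
$\alpha>d$ and $\ell_0=(\lambda_1v_d)^{-1/d}$.

\subsection{Coverage probability}

Write $V_T(q)=\Pb(\mathrm{SINR}>T)$ for the coverage probability. Then
$U(q)=V_T(q)/q$ is the probability of success on a busy link. The spatial
model matters only through the following properties of $U$.

\begin{lemma}\label{lem:U}
On $(0,1]$ the function $U$ is continuous and nonincreasing, and $0<U<1$.
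\end{lemma}

\begin{proof}
Condition on $X=x\ne0$ and $Q=1$, and put $\theta=\mu T/a(x)$. Since $S$
is exponential, the probability of success is
$e^{-\theta\sigma^2}\E[e^{-\theta\Ic}\mid X=x]$. For a Poisson process
with intensity measure $\Lambda$ and i.i.d.\ marks $W_y$ distributed as
$W$, and for measurable $f\ge0$, the Laplace functional is
\cite[Chapters 3 and 5]{King}
\[
  \E\, e^{-\sum_y f(y,W_y)}
  =\exp\Big\{-\int\big(1-\E e^{-f(y,W)}\big)\Lambda(dy)\Big\}.
\]
In our case
$1-\E e^{-\theta Q_yS_ya(y)}=qTa(y)/(a(x)+Ta(y))$, so
\[
  U(q)=\E\exp\{-\mu T\sigma^2/a(X)-q\gamma(X)\}.
\]
The claims follow from $0<\gamma(X)<\infty$ and dominated convergence.
\end{proof}

\section{Long-run performance}

Throughout this section we fix $0<p<1$ and an integer $K\ge1$. We first
describe the buffer at a constant success probability, and then let this
probability follow the mean-field update of \cite{KM}. After showing that
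the update converges we prove strong ergodicity and read off the
throughput.

\subsection{The finite buffer system}

For a success probability $0<u<1$, let $M(u)$ be the birth-death
transition matrix on $\{0,\dots,K\}$ in which, for $1\le k\le K$, a jump
$k-1\to k$ has probability $\beta(u)$ and a jump $k\to k-1$ has
probability $\delta_k(u)$, where\footnote{The downward probability from
state $K$ in slot $n$ is printed as $U_K$ in \cite{KM}. It should be the
current success probability $U_n$, as Lemma 3 and the limit matrix in
that paper confirm.}
\[
  \beta(u)=p(1-u),\qquad
  \delta_k(u)=\begin{cases}(1-p)u,&k<K,\\ u,&k=K.\end{cases}
\]
Note that
\begin{equation}\label{eq:weights}
  \beta(u)+\delta_k(u)\le(1-u)+u=1 .
\end{equation}
The set $\{k,\dots,K\}$ is entered only from $k-1$ and left only from
$k$. Hence, for every distribution $\rho$ and $1\le k\le K$,
\begin{equation}\label{eq:flux}
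  \sum_{j\ge k}\big(\rho M(u)-\rho\big)_j
  =\beta(u)\rho_{k-1}-\delta_k(u)\rho_k .
\end{equation}
Put
\[
  r(u)=\frac{p(1-u)}{(1-p)u},\qquad
  N(r)=\sum_{k=0}^{K-1}r^k+(1-p)r^K .
\]

\begin{lemma}\label{lem:nu}
The only invariant distribution of $M(u)$ is
\[
  \nu(u)=\frac{\big(1,r,\dots,r^{K-1},(1-p)r^K\big)}{N(r)},\quad r=r(u),
\]
and it satisfies
\begin{equation}\label{eq:balance}
  \beta(u)\nu_{k-1}(u)=\delta_k(u)\nu_k(u),\quad 1\le k\le K .
\end{equation}
\end{lemma}

\begin{proof}
Tail sums determine a distribution, so by (\ref{eq:flux}) invariance is
equivalent to (\ref{eq:balance}). These equations say that
$\nu_k=r\nu_{k-1}$ for $k<K$ and $\nu_K=(1-p)r\nu_{K-1}$.
\end{proof}

A link is idle when its buffer is empty and nothing arrives. The update
in \cite{KM} evaluates this event under the invariant distribution of the
preceding slot. Thus $q_0=p$ and $q_n=F(q_{n-1})$ for $n\ge1$, where
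\begin{equation}\label{eq:F}
  F(q)=1-(1-p)\nu_0(U(q))=1-\frac{1-p}{N(r(U(q)))} .
\end{equation}
The buffer chain $(B_n)_{n\ge0}$ is the Markov chain whose step from slot
$n-1$ to slot $n$ has transition matrix
\begin{equation}\label{eq:chain}
  M_n=M(U_n),\qquad U_n=U(q_n).
\end{equation}

\subsection{Strong ergodicity of the chain $(B_n)$}

Strong ergodicity with limit $\pi$ means that, for each $m\ge1$,
\begin{equation}\label{eq:SE}
  \lim_{n\to\infty}\sup_\rho\, d_{TV}(\rho M_m\cdots M_n,\pi)=0 .
\end{equation}
Here $\rho$ ranges over the distributions on $\{0,\dots,K\}$ and
$d_{TV}(\rho,\pi)=\frac12\sum_k|\rho_k-\pi_k|$. We begin with the
busy-link probability that determines $\pi$.

\begin{lemma}\label{lem:q}
The sequence $(q_n)$ is nondecreasing and converges to the smallest
solution $q^*$ of $q=F(q)$ in $[p,1]$. Moreover, $p<q^*<1$.
\end{lemma}

\begin{proof}
The functions $U$ and $r$ are nonincreasing, while $N$ is increasing and
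exceeds $1$ on $(0,\infty)$. By (\ref{eq:F}), $F$ is therefore a
continuous nondecreasing map of $[p,1]$ into $(p,1)$. Applying $F$
repeatedly to $q_0\le q_1$ shows that $(q_n)$ is nondecreasing. Its limit
is a fixed point, and so lies in $(p,1)$. If $q$ is any fixed point,
applying $F$ repeatedly to $q_0\le q$ gives $q_n\le q$ for all $n$.
\end{proof}

Leaving the sum $N$ unevaluated makes the monotonicity of $F$ visible,
and no information about $F'(q^*)$ is needed. We put $U^*=U(q^*)$ and
turn to the main result.

\begin{theorem}[Kaj and Morozova]\label{thm:main}
Let $0<p<1$ and $1\le K<\infty$. The chain $(B_n)$ defined by
(\ref{eq:chain}) satisfies (\ref{eq:SE}) with
\[
  \pi_k=b^k\pi_0,\quad 0\le k<K,\qquad \pi_K=(1-p)b^K\pi_0,
\]
where
\[
  \pi_0=\frac{1-q^*}{1-p},\qquad b=\frac{p(1-U^*)}{(1-p)U^*}.
\]
\end{theorem}

\begin{proof}
The equation $q^*=F(q^*)$ says that $\pi_0=\nu_0(U^*)$, so
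$\pi=\nu(U^*)$. Write $\beta^*=\beta(U^*)$ and
$\delta_k^*=\delta_k(U^*)$. These numbers are positive.

Fix $m$ and $\rho$, and let $\rho^n=\rho M_m\cdots M_n$. For
$0\le k\le K+1$ put
\[
  x_k^n=\sum_{j\ge k}(\rho_j^n-\pi_j),\qquad
  e_k=\limsup_{n\to\infty}|x_k^n| .
\]
Then $0\le e_k\le1$ and $e_0=e_{K+1}=0$.

Let $1\le k\le K$. By Lemmas \ref{lem:U} and \ref{lem:q} we have
$U_n\to U^*$. Hence (\ref{eq:flux}), followed by (\ref{eq:balance}),
gives
\begin{align*}
  x_k^{n+1}-x_k^n&=\beta^*\rho_{k-1}^n-\delta_k^*\rho_k^n+o(1)\\
  &=\beta^*(\rho_{k-1}^n-\pi_{k-1})-\delta_k^*(\rho_k^n-\pi_k)+o(1).
\end{align*}
Since $\rho_j^n-\pi_j=x_j^n-x_{j+1}^n$, this reads
\[
  x_k^{n+1}=\beta^*x_{k-1}^n+(1-\beta^*-\delta_k^*)x_k^n
  +\delta_k^*x_{k+1}^n+o(1).
\]
The three coefficients are nonnegative by (\ref{eq:weights}). Taking
absolute values and upper limits, we obtain
$e_k\le\beta^*e_{k-1}+(1-\beta^*-\delta_k^*)e_k+\delta_k^*e_{k+1}$, that
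is,
\begin{equation}\label{eq:key}
  \beta^*(e_k-e_{k-1})\le\delta_k^*(e_{k+1}-e_k).
\end{equation}
Starting from $e_1\ge0=e_0$ and using (\ref{eq:key}) for $k=1,\dots,K$,
\[
  0=e_0\le e_1\le\dots\le e_{K+1}=0 .
\]
Thus $x_k^n\to0$ for every $k$, and $\rho^n\to\pi$. Finally, by convexity
the supremum in (\ref{eq:SE}) is a maximum over the $K+1$ point masses,
so it tends to zero as well.
\end{proof}

\subsection{Throughput and loss}

The throughput identity of \cite[Corollary 1]{KM} is obtained there
through a law of large numbers. It also follows from (\ref{eq:balance})
by summation.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, $p(1-\pi_K)=V_T(q^*)$. Hence
the loss probability $\Pb(B_n=K)$ converges to $1-V_T(q^*)/p$.
\end{corollary}

\begin{proof}
Adding the equations (\ref{eq:balance}) for $u=U^*$ yields
\[
  p(1-U^*)(1-\pi_K)=(1-p)U^*(1-\pi_0)+pU^*\pi_K .
\]
Therefore $p(1-\pi_K)=U^*(1-(1-p)\pi_0)=U^*q^*=V_T(q^*)$. The last claim
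follows from Theorem \ref{thm:main}.
\end{proof}

\section{Analysis of the no-loss case $K=\infty$}

For an infinite buffer the state space is $\{0,1,\dots\}$ and
$\delta_k(u)=(1-p)u$ for all $k\ge1$. The update in \cite{KM} becomes
$q_0=p$, $q_n=p/U(q_{n-1})$, and $M_n$ is again given by
(\ref{eq:chain}). Strong ergodicity is now impossible. The chain descends
at most one level per slot and may start arbitrarily high, so the
supremum in (\ref{eq:SE}) equals $1$ for every $n$ and every $\pi$. The
inequalities (\ref{eq:key}) survive, however, and only the boundary
condition $e_{K+1}=0$ needs a substitute.

\begin{proposition}
Let $0<p<1$ and $K=\infty$. Suppose that $V_T(q)=p$ has a solution in
$[p,1)$. Let $q^*$ be the smallest one, and put $b=(q^*-p)/(1-p)$ and
$\pi_k=(1-b)b^k$, $k\ge0$. Then, for each $m\ge1$ and each fixed
distribution $\rho$,
\[
  \lim_{n\to\infty}d_{TV}(\rho M_m\cdots M_n,\pi)=0 .
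\]
\end{proposition}

\begin{proof}
We have $q^*>p$, because $V_T(p)<p$, so $0<b<1$. The function
$q\mapsto p/U(q)$ is a continuous nondecreasing map of $[p,q^*]$ into
itself whose only fixed point is $q^*$. As in Lemma \ref{lem:q},
$q_n\uparrow q^*$. Hence $U_n\downarrow U^*=p/q^*$ and
$r(U_n)\le r(U^*)=b$. In particular $\pi$ satisfies (\ref{eq:balance})
at $u=U^*$ for all $k\ge1$. Define $\rho^n$ and $e_k$ as in the proof of
Theorem \ref{thm:main}. That proof gives (\ref{eq:key}) for all $k\ge1$,
so $0=e_0\le e_1\le\cdots$.

First let $\rho$ be the point mass at $i$. Its tail sums satisfy
$t_k\le b^{k-i}$ for all $k\ge0$, and we claim that each $M_n$ preserves
this bound. For $k=0$ there is nothing to prove. For $k\ge1$ write
$\beta=\beta(U_n)$ and $\delta=(1-p)U_n$, so that $\beta\le b\delta$. By
(\ref{eq:flux}) and (\ref{eq:weights}), the new tail sum is
\begin{multline*}
  \beta t_{k-1}+(1-\beta-\delta)t_k+\delta t_{k+1}\\
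  \le b^{k-i}\big(1+(1-b)(\beta/b-\delta)\big)\le b^{k-i}.
\end{multline*}
The tail sums $b^k$ of $\pi$ obey the same bound, so $e_k\le b^{k-i}$.
The nonnegative sequence $(e_k)$ is thus nondecreasing and tends to zero,
and so vanishes identically. Therefore $\rho_k^n\to\pi_k$ for every $k$.

Dominated convergence extends this limit to any mixture $\rho$ of point
masses. A second application gives
$d_{TV}(\rho^n,\pi)=\sum_k(\pi_k-\rho_k^n)^+\to0$.
\end{proof}

\end{document}
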